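\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\newcommand{\CV}{\mathrm{CV}}

\title{A short proof that cross-validation approximates\\ the posterior risk of a stacking predictor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Le and Clarke says that the posterior risk of a stack of Bayes predictors and its leave-one-out error differ by a term that vanishes in $L^2$. We give a short proof. We replace every predictor by one trained on a fixed initial segment of the data, and what remains is an average of orthogonal terms.

The statement needs repair, because it is false as printed. Its original proof asserts two properties of the models that do not follow from the hypotheses, and it overlooks the design points. We assume these two properties, show that neither can be dropped, and obtain the printed conclusion for exactly those designs for which it can hold. The risk averaged over the design points is approximated for every design. A second theorem removes both added assumptions for positive, continuous models on compact parameter spaces.
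\end{abstract}

\section{Introduction}

In stacking, due to \citet{wolpert}, predictors $\hat Y_1,\ldots,\hat Y_J$ from $J$ models are combined into $a=\sum_j w_j\hat Y_j$, with weights chosen to make the leave-one-out error small. A Bayesian would choose the weights to make the posterior risk small. The two prescriptions agree in large samples if
\begin{equation}\label{approx}
\int \ell(y_{n+1},a(\bm Y))\,p(y_{n+1}\mid \bm Y)\,dy_{n+1}-\frac1n\sum_{i=1}^n\ell(Y_i,a(\bm Y_{-i}))\stackrel{L^2}{\longrightarrow}0,
\end{equation}
where $\ell$ is the loss, $\bm Y=(Y_1,\ldots,Y_n)$, and $\bm Y_{-i}$ omits $Y_i$.

This approximation goes back to \citet{bernardo} and was applied to stacking by \citet{clyde}. Theorem 2.1 of \citet{le} states \eqref{approx} for squared error and Bayes predictors, and later work such as \citet{yao} relies on it. (All our references to Le and Clarke are to the arXiv version.) Their proof passes through the training error. It imports a limit theorem of \citet{walker} to compare the training error with the posterior risk. It then uses martingale convergence and two chains of fourth moment inequalities to reach the leave-one-out error.

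The other established approach to leave-one-out consistency is algorithmic stability; see \citet{rogers}, \citet{bousquet}, and Theorem 2.5 of \citet{lei}. For identically distributed data, it expands the mean squared difference and bounds the cross terms by relabeling observations.

Our proof needs neither the training error nor a bound on cross terms, since the cross terms are exactly zero. Its tools are classical. We use a replicate sample as in \citet{vapnik}, the relabeling just mentioned, and, like Le and Clarke, martingale convergence of posterior means.

We do not prove the theorem word for word, because in that form it is false. It fails for three separate reasons.
\begin{enumerate}
\item Step 3, Part 1 of the original proof asserts that the models have the same null sets. This does not follow from the hypotheses, and without it \eqref{approx} can fail even for bounded data.
\item Step 3, Part 2 treats the fourth powers of the predictors as uniformly integrable under the mixture of the models. The hypotheses give this only under each predictor's own model, and the left side of \eqref{approx} can have infinite second moment.
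\item The first term of \eqref{approx} concerns the design point $x_{n+1}$, while the second averages over $x_1,\ldots,x_n$.
\end{enumerate}
We therefore list the two asserted properties as assumptions. Both are automatic when $J=1$. For every design we show that cross-validation approximates the posterior risk averaged over $x_1,\ldots,x_n$, which is the usual target for fixed designs \citep[Section 3.2]{arlot}. When the design is constant, so that the data are exchangeable, this is \eqref{approx} itself. We also determine all the other designs for which \eqref{approx} is guaranteed.

Section \ref{main} contains the proof, followed by the versions for other losses and predictors. Section \ref{singular} treats models that do not share null sets. Section \ref{examples} gives the three counterexamples, and Section \ref{discussion} returns to the stacking weights.

\section{Approximating posterior risk}\label{main}

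Fix design points $x_1,x_2,\ldots$ in a compact Euclidean set $K_1$. A model $M_j$ is drawn with probability $\pi_j>0$, and a parameter $\theta\in\Theta_j$ is drawn from its prior $\nu_j$. Given these, the $Y_i$ are independent with densities $p_j(y\mid x_i,\theta)$. Write $P_j$ and $E_j$ for probability and expectation given $M_j$, and put $P=\sum_j\pi_jP_j$. The symbols $E$, $L^q$ and $\|\cdot\|_q$ refer to $P$ unless another measure is named.

Let $[n]=\{1,\ldots,n\}$. Throughout, $S$ ranges over the training sets $[n]$ and $[n]\setminus i$, and $\bm Y_S=(Y_i)_{i\in S}$. Let $\mu_j(x,\theta)$ and $s_j(x,\theta)$ be the first and second moments of $p_j(\cdot\mid x,\theta)$. The Bayes predictors and their stack are
\begin{equation}\label{bayes}
\hat Y_{j,S}(x)=E_j\big(\mu_j(x,\theta)\mid \bm Y_S\big),\qquad a_S(x)=\sum_{j=1}^Jw_j\hat Y_{j,S}(x).
\end{equation}
With $p(y\mid x,\bm Y)$ denoting the predictive density under $P$, the posterior risk at $x$ and the leave-one-out error are
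$$
R_n(x)=\int\ell(y,a_{[n]}(x))\,p(y\mid x,\bm Y)\,dy,\qquad
\CV_n=\frac1n\sum_{i=1}^n\ell(Y_i,a_{[n]\setminus i}(x_i)).
$$
Thus \eqref{approx} says that $R_n(x_{n+1})-\CV_n\to0$ in $L^2$.

Assumptions (i)--(iii) below are those of Le and Clarke, slightly weakened. Assumptions (iv) and (v) are the two properties asserted in their proof.

\begin{thm}\label{thm1}
Let $\ell(y,a)=(y-a)^2$. Assume
\begin{description}
\item[(i)] for some $\epsilon>0$ and each $j$, $\iint|y|^{4+\epsilon}p_j(y\mid x,\theta)\,dy\,\nu_j(d\theta)$ is finite and continuous on $K_1$;
\item[(ii)] $p_j(y\mid x,\theta)$ is continuous in $x$ for each $j$, $y$ and $\theta$;
\item[(iii)] the predictors are given by \eqref{bayes};
\item[(iv)] $P_1,\ldots,P_J$ have the same null sets in $\sigma(Y_1,Y_2,\ldots)$;
\item[(v)] the variables $\hat Y_{j,S}(x_i)^4$ are uniformly integrable under $P$.
\end{description}
Then, for all real $w_1,\ldots,w_J$,
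\begin{equation}\label{avg}
\frac1n\sum_{i=1}^nR_n(x_i)-\CV_n\stackrel{L^2}{\longrightarrow}0 .
\end{equation}
Moreover, \eqref{approx} holds whenever
\begin{equation}\label{design}
\frac1n\sum_{i=1}^n|x_i-x_{n+1}|\to0 .
\end{equation}
\end{thm}

\begin{proof}
Let $(Y_i')$ be a replicate of $(Y_i)$, drawn independently given the same model and parameter. Exchanging any one $Y_i$ with $Y_i'$ preserves the joint law. Put
$$
L_i(S)=\ell(Y_i',a_S(x_i)),\qquad B=\sup_{i,S}\|L_i(S)\|_2,\qquad
\eta_m=\sup_{i,\ S\supseteq[m]}\|L_i(S)-L_i([m])\|_2 .
$$

{\it Step 1: For any loss, \eqref{avg} holds if $B<\infty$ and $\eta_m\to0$.}
The left side of \eqref{avg} equals $E(\bar F\mid\bm Y)$, where $\bar F$ is the average over $i\le n$ of
$$
F_i=\ell(Y_i',a_{[n]}(x_i))-\ell(Y_i,a_{[n]\setminus i}(x_i)).
$$
So it suffices to show that $\|\bar F\|_2\to0$. When $i\notin S$, the exchange shows that the bounds $B$ and $\eta_m$ also hold with $Y_i$ in place of $Y_i'$. Hence $\|F_i\|_2\le2B$, and for $i>m$ the variable $F_i$ is within $2\eta_m$ in $L^2$ of
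$$
D_i=\ell(Y_i',a_{[m]}(x_i))-\ell(Y_i,a_{[m]}(x_i)).
$$
The $D_i$ with $i>m$ have norm at most $2B$. They are orthogonal, because exchanging $Y_i$ with $Y_i'$ changes the sign of $D_i$ and fixes the others. Therefore, for $n>m$,
$$
\|\bar F\|_2\le\frac{2Bm}{n}+2\eta_m+\frac{2B}{\sqrt n}.
$$
Let $n\to\infty$ and then $m\to\infty$.

{\it Step 2: $B<\infty$ and $\eta_m\to0$.}
By (i), (ii) and Scheff\'e's lemma, the map $x\mapsto(1+|y|^{4+\epsilon})p_j(y\mid x,\theta)$ is continuous into $L^1(dy\otimes\nu_j)$. So $\mu_j(x,\cdot)$ and $s_j(x,\cdot)$ are continuous in $x$ as elements of $L^1(\nu_j)$. By (i) and Jensen's inequality they are bounded in $L^{4+\epsilon}(\nu_j)$ and $L^{2+\epsilon/2}(\nu_j)$ respectively. Hence they are continuous in $L^4(\nu_j)$ and $L^2(\nu_j)$ respectively.

Let $T_S=E_j(\cdot\mid\bm Y_S)$ and $T_\infty=E_j(\cdot\mid Y_1,Y_2,\ldots)$. These are orthogonal projections in $L^2(P_j)$. The increasing projections $T_{[m]}$ converge strongly to $T_\infty$, and so they converge uniformly on the compact set $\{\mu_j(x,\cdot):x\in K_1\}$. For $S\supseteq[m]$ we have $T_S-T_{[m]}=T_S(T_\infty-T_{[m]})$. Thus, as $m\to\infty$,
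\begin{equation}\label{freeze}
\hat Y_{j,S}(x_i)-\hat Y_{j,[m]}(x_i)\to0\quad\text{uniformly in $i$ and $S\supseteq[m]$}
\end{equation}
in $L^2(P_j)$. By (iv), events in the data whose $P_j$-probabilities tend to zero have $P$-probabilities tending to zero. So \eqref{freeze} holds in $P$-probability, and then in $L^4(P)$ by (v).

The $Y_i'$ and the $a_S(x_i)$ are bounded in $L^4$ by (i) and (v), so $B<\infty$. Since $|\ell(y,a)-\ell(y,b)|=|a-b|\,|2y-a-b|$, the Cauchy--Schwarz inequality and \eqref{freeze} give $\eta_m\to0$. This proves \eqref{avg}.

{\it Step 3: Passing to $x_{n+1}$ when the design is not constant.}
Because $T_S$ is a contraction, $\hat Y_{j,S}(x_i)-\hat Y_{j,S}(x_k)\to0$ in $L^2(P_j)$ as $|x_i-x_k|\to0$, uniformly in $S$. As before, (iv) and (v) give the same in $L^4(P)$. If $\mu(x)$ and $s(x)$ are the moments under the model and parameter actually drawn, then
$$
R_n(x)=E\big(s(x)-2\mu(x)a_{[n]}(x)+a_{[n]}(x)^2\mid\bm Y\big).
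$$
So $\|R_n(x_i)-R_n(x_k)\|_2$ is bounded and tends to zero with $|x_i-x_k|$, uniformly in $n$. For each $t>0$ it is therefore at most $t+C_t|x_i-x_k|$ for some constant $C_t$. Take $k=n+1$, average over $i\le n$, and use \eqref{avg} and \eqref{design}.
\end{proof}

\begin{rem}
Le and Clarke evaluate the $i$-th deleted predictor at $x_i$ in the stacking criterion and at $x_{n+1}$ in their proof. Under \eqref{design}, the averaging in Step 3 shows that the two versions of $\CV_n$ differ by $o(1)$ in $L^2$. In the examples of Section \ref{examples} the two versions coincide.
\end{rem}

Le and Clarke also consider absolute error, log loss and plug-in predictors. Step 1 applies to all of these unchanged. Call a $\Theta_j$-valued estimator $\hat\theta_{j,S}$ based on $\bm Y_S$ \emph{consistent} if $\sup_{S\supseteq[m]}P_j(|\hat\theta_{j,S}-\theta|>t)\to0$ for every $t>0$. For a constant design this follows from ordinary consistency.

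\begin{thm}\label{thm2}
Assume (iv). Then \eqref{avg} also holds in each of the following cases.
\begin{description}
\item[(a)] The loss is $|y-a|$, and the other assumptions of Theorem \ref{thm1} hold with the exponent $4$ replaced by $2$.
\item[(b)] The loss is $(y-a)^2$ or $|y-a|$, and (i) holds with the corresponding exponent. The predictors are $\mu_j(x,\hat\theta_{j,S})$, where $\Theta_j$ is compact, $\mu_j$ is continuous and $\hat\theta_{j,S}$ is consistent.
\item[(c)] The loss is $-\log\sum_jw_jq_{j,S}(y\mid x)$ with $w_j\ge0$, the $L_i(S)$ are bounded in $L^4$, and (iv) holds for the data together with their replicates. Here $q_{j,S}$ is either the predictive density of $M_j$, with (ii) assumed, or $p_j(\cdot\mid x,\hat\theta_{j,S})$, with $\Theta_j$ compact, $p_j$ continuous in $(x,\theta)$ and $\hat\theta_{j,S}$ consistent.
\end{description}
\end{thm}

\begin{proof}
In each case $B<\infty$, and we check that $\eta_m\to0$. For (a), repeat Step 2 with $2$ in place of $4$, omit $s_j$, and use $|\ell(y,a)-\ell(y,b)|\le|a-b|$. For (b), uniform continuity of $\mu_j$ gives \eqref{freeze} in $P_j$-probability. The predictors are bounded, so the rest of Step 2 applies.

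For (c), it is enough that $q_{j,[m]}(Y_i'\mid x_i)/q_{j,S}(Y_i'\mid x_i)\to1$ in $P_j$-probability, uniformly in $i$ and $S\supseteq[m]$. Indeed, the ratio of the weighted sums then tends to one in $P$-probability, and the $L^4$ bound gives $\eta_m\to0$. We use the fact that $E|g(Y)/f(Y)-1|\le\int|g-f|$ when $Y$ has density $f$.

For predictive densities, condition on $\bm Y_S$ and take $f=q_{j,S}$ and $g=q_{j,[m]}$. The $T_S$ are contractions on $L^1(dy\otimes P_j)$, and $T_{[m]}\to T_\infty$ strongly there by martingale and dominated convergence. The set $\{p_j(\cdot\mid x,\cdot):x\in K_1\}$ is compact in this space by Scheff\'e's lemma. So $E_j\int|g-f|\to0$ uniformly, as in Step 2.

For plug-in densities, condition on $(\theta,\bm Y_S)$, take $f=p_j(\cdot\mid x_i,\theta)$, and let $g$ be $q_{j,S}$ and $q_{j,[m]}$ in turn. By Scheff\'e's lemma, $(x,\theta)\mapsto p_j(\cdot\mid x,\theta)$ is uniformly continuous into $L^1(dy)$, so consistency gives $E_j\int|g-f|\to0$ uniformly.
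\end{proof}

\section{What if the models do not share null sets?}\label{singular}

Assumption (iv) is restrictive, since it fails whenever an infinite sample can tell two of the models apart. Each predictor must then be studied under the other models, where its posterior need not converge \citep{berk}. One remedy is to assume smoothness and a unique best-fitting parameter, as \citet{kepplinger} do to obtain much finer expansions for identically distributed data. The next result needs neither. It covers, for example, any list of normal regressions with continuous mean functions, compact parameter spaces and variances bounded away from zero.

\begin{thm}\label{thm3}
Let $\ell(y,a)=(y-a)^2$, and assume (i) and (iii). Suppose that each $\Theta_j$ is compact and each $\mu_j$ is continuous on $K_1\times\Theta_j$. Suppose also that $p_j(y\mid x,\theta)$ is positive and continuous in $(x,\theta)$ for each $y$ in a sample space common to the models. Then both conclusions of Theorem \ref{thm1} hold.
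\end{thm}

Step 1 below is a truncated form of an identity for Gibbs posteriors \citep[Theorem 4]{aminian}, and Step 3 adapts the stability argument cited in the Introduction. We prove both.

\begin{proof}
Keep the replicates $Y_i'$, and fix $j$. Within $M_j$, let $\Pi$ be the posterior given $\bm Y$, let $\Pi_i$ be the posterior with $Y_i$ deleted, and let $\Pi_i^y$ be the posterior with $Y_i$ replaced by $y$. Put $\Pi_i'=\Pi_i^{Y_i'}$. For measures, $|\cdot|$ denotes the total variation norm, so distances are at most $2$.

Fix $t>0$. As $c\to\infty$, the sets
$$
G=\{y:|\log p_l(y\mid x,\theta)|\le c\text{ for all }l,x,\theta\}
$$
increase to the whole sample space. Their probabilities are continuous in $(x,\theta)$ by Scheff\'e's lemma. By Dini's theorem we can fix $c$ so that every $p_l(\cdot\mid x,\theta)$ gives $G$ probability at least $1-t$. Let $I_i$ be the indicator that both $Y_i$ and $Y_i'$ lie in $G$.

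{\it Step 1: Replacing one observation has little effect.}
Put
$$
h_i(\theta)=I_i\log\frac{p_j(Y_i\mid x_i,\theta)}{p_j(Y_i'\mid x_i,\theta)}.
$$
When $I_i=1$, $h_i$ differs from $\log(d\Pi/d\Pi_i')$ by a constant, so $\int h_i\,d(\Pi-\Pi_i')$ is the sum of the two Kullback--Leibler divergences between $\Pi$ and $\Pi_i'$. By Pinsker's inequality each is at least $\frac12|\Pi-\Pi_i'|^2$. Exchanging $Y_i$ with $Y_i'$ interchanges $\Pi$ and $\Pi_i'$ and changes the sign of $h_i$. Hence, with $\bar h=n^{-1}\sum_ih_i$,
\begin{equation}\label{jeffreys}
\frac1n\sum_{i=1}^nE\,I_i|\Pi-\Pi_i'|^2\le2E\int\bar h\,d\Pi\le2E\sup_\theta|\bar h(\theta)|.
\end{equation}
For fixed $\theta$ the $h_i(\theta)$ are bounded by $2c$, and they are orthogonal by the same exchange. A $\rho$-net of $\Theta_j$ with $\kappa_\rho$ points therefore gives
$$
E\sup_\theta|\bar h(\theta)|\le\frac{2c\kappa_\rho}{\sqrt n}+2e^c\int_G\omega_\rho(y)\,dy,\qquad
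\omega_\rho(y)=\sup_{x,\,|\theta-\theta'|\le\rho}\left|\log\frac{p_j(y\mid x,\theta)}{p_j(y\mid x,\theta')}\right|.
$$
The set $G$ has measure at most $e^c$, and on it $\omega_\rho\le2c$ and $\omega_\rho\to0$ as $\rho\to0$. Letting $n\to\infty$ and then $\rho\to0$ shows that \eqref{jeffreys} tends to zero.

{\it Step 2: Deleting one observation has little effect.}
We have $\Pi_i=\int\Pi_i^y\,q_i(y)\,dy$, where $q_i(y)=\int p_j(y\mid x_i,\theta)\,\Pi_i(d\theta)$. The density $q_i$ has mass at most $t$ outside $G$. On $G$ it is at most $e^{2c}$ times the density of $Y_i'$ given $\bm Y$. Since also $P(Y_i\notin G)\le t$,
$$
E|\Pi-\Pi_i|\le E\int|\Pi-\Pi_i^y|\,q_i(y)\,dy\le4t+e^{2c}E\,I_i|\Pi-\Pi_i'|.
$$
As $t$ was arbitrary, Step 1 gives $n^{-1}\sum_iE|\Pi-\Pi_i|\to0$ for each $j$. The $\mu_j$ are bounded, so the numbers
$d_i=\big\|\sup_x|a_{[n]}(x)-a_{[n]\setminus i}(x)|\big\|_4$
have average $\bar d\to0$.

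{\it Step 3: Conclusion.}
Let $H_k=\ell(Y_k',a_{[n]}(x_k))-\ell(Y_k,a_{[n]}(x_k))$, and define $H_k^i$ in the same way from $a_{[n]\setminus i}$. These variables are bounded in $L^2$. With $C$ denoting constants free of $i$, $k$ and $n$, factoring the squares gives $\|H_k-H_k^i\|_2\le Cd_i$ and $\|F_i-H_i\|_2\le Cd_i$. For $k\ne i$, exchanging $Y_i$ with $Y_i'$ shows that $E(H_i^iH_k^i)=0$, so $|E(H_iH_k)|\le Cd_i$. Thus
$$
\|\bar F\|_2\le C\bar d+C(1/n+\bar d\,)^{1/2}\to0,
$$
which gives \eqref{avg}. The functions $a_S$ are uniformly bounded and equicontinuous, so the averaging in Step 3 of Theorem \ref{thm1} applies without (iv) and gives \eqref{approx} under \eqref{design}.
\end{proof}

\section{Counterexamples}\label{examples}

Each example satisfies all the printed hypotheses of Theorem 2.1 of \citet{le}, with moments of every order. Each violates only one of \eqref{design}, (iv) and (v). The parameter sets are countable, so they can be placed inside $[0,1]$. Priors with densities are obtained by spreading each atom over its own subinterval. The calculations for the last two examples are in the Appendix.

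\begin{exa}[Condition \eqref{design} is necessary]\label{ex1}
Let $J=1$ and $Y_i\sim N(0,g(x_i))$, where $g$ is known, positive and continuous. Every prediction is zero, so
$$
E\big(R_n(x_{n+1})-\CV_n\big)=g(x_{n+1})-\frac1n\sum_{i=1}^ng(x_i).
$$
If $g(x_i)$ alternates between $1$ and $3$, this tends to $1$ in absolute value, and \eqref{approx} fails. More generally, suppose that \eqref{approx} holds for every such $g$. Adding constants shows that the right side above tends to zero for every continuous $g$. Taking $g$ to be $|x|^2$ and each coordinate of $x$ gives
$$
\frac1n\sum_i|x_i-x_{n+1}|^2=\Big(\frac1n\sum_i|x_i|^2-|x_{n+1}|^2\Big)-2x_{n+1}\cdot\Big(\frac1n\sum_ix_i-x_{n+1}\Big)\to0,
$$
which implies \eqref{design}.
\end{exa}

In the next two examples the design is constant, $J=2$, $\pi_1=\pi_2=1/2$ and $(w_1,w_2)=(1,0)$.

\begin{exa}[Assumption (iv) cannot be dropped]\label{ex2}
Let $Y_i=Z_i\pm U_i/2$, where $Z_i\in\{0,1\}$, $U_i\in[0,1)$ and the fair sign are independent given the parameter. Under $M_2$, $Z_i$ is a fair coin and $U_i$ is uniform.

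Call the intervals $[r10^{-N},(r+1)10^{-N})\subset[0,1)$, with $r$ an integer, the cells of level $N$. The parameter of $M_1$ consists of an integer $N\ge1$, with prior $c_N\propto e^{-N^3}$, and a list of $N$ cells of level $N$ drawn independently and uniformly. Each $U_i$ is uniform on a randomly chosen entry of the list. Each $Z_i$ is Bernoulli$(\beta_N)$, where $\beta_N=1/2$ for even $N$ and $\beta_N=1/4$ for odd $N$.

The data are bounded, so (v) holds. However, $|R_n-\CV_n|\to1/16$ with probability at least $1/4$. Dependence on the parity of $n$ is a familiar form of instability \citep[Section 2.2]{lei}, and here it occurs in a posterior mean.
\end{exa}

\begin{exa}[Assumption (v) cannot be dropped]\label{ex3}
Let $Y_i=Z_i+U_i$, with independent noise $U_i$ uniform on $(-1/2,1/2)$. Both models have parameter $(k,b)$, where $k\ge1$ is an integer and $b\in\{0,1\}$. If $b=0$ then $Z_i=-k$. If $b=1$ then $Z_i$ is $-k$ or $k+2^{k+1}$ with equal probability. The priors are given by
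$$
\nu_1(k,b)\propto e^{-k^2},\qquad \nu_2(k,b)\propto(1-b)2^{-k}+be^{-k^2}.
$$
Both priors charge every parameter, so (iv) holds. However, $E(R_n-\CV_n)^2=\infty$ for every $n\ge2$.
\end{exa}

\section{Discussion}\label{discussion}

The proof of Theorem \ref{thm1} shows that once the predictors have settled down, leave-one-out validation is close to validation on a hold-out sample. The posterior enters the comparison only as a conditional expectation, which cannot increase an $L^2$ norm. For this reason no limit theorem for the posterior risk is needed.

The Bayes interpretation of the stacking weights follows directly. For squared error, the left side of \eqref{avg} is a quadratic polynomial in $w$, and its coefficients are fixed linear combinations of its values at finitely many points. Under Theorem \ref{thm1} or \ref{thm3}, the supremum of its absolute value over any compact set $W$ therefore tends to zero in $L^2$. Weights that minimize $\CV_n$ over $W$ minimize the averaged posterior risk over $W$ to within twice this supremum.

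\appendix
\section*{Appendix}

\subsection*{Proof of the claim in Example \ref{ex2}}
Let $A$ be the event that, for every $N\ge1$, the points $U_1,\ldots,U_{N+2}$ lie in distinct cells of level $N$. Then
$$
P_2(A)\ge1-\sum_{N\ge1}\binom{N+2}{2}10^{-N}=2-(0.9)^{-3}>\tfrac12 .
$$
Work on $A$, and let $S$ be a training set of size $r$, so that $S\subseteq[r+1]$. Let $\Lambda_N$ be the likelihood of $\bm Y_S$ under $M_1$ given $N$, with the list integrated out, divided by its likelihood under $M_2$.

If $N<r$, then $S$ contains at least $N+1$ of the first $N+2$ indices. The data then occupy more than $N$ cells, so $\Lambda_N=0$. If $N\ge r$, the data occupy $r$ distinct cells. The $U_i$ then contribute the factor $N(N-1)\cdots(N-r+1)/N^r$, and each $Z_i$ contributes a factor in $[1/2,2]$. So $\Lambda_r\ge(2r)^{-r}$, and $\Lambda_N\le2^r$ for all $N$.

Since $\sum_{N>r}c_N/c_r=O(e^{-3r^2})$, the posterior probability of $N=r$ within $M_1$ tends to one. Hence $a_S-\beta_r\to0$ uniformly as $r\to\infty$. The Bayes factor of $M_1$ against $M_2$ is at most $2^n\sum_{N\ge n}c_N\to0$. Under $M_2$ the data have mean $1/2$ and variance $1/3$. By the strong law, $P_2$-almost surely on $A$,
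$$
R_n=\tfrac13+(\beta_n-\tfrac12)^2+o(1),\qquad \CV_n=\tfrac13+(\beta_{n-1}-\tfrac12)^2+o(1).
$$
One of the two squares is $0$ and the other is $1/16$.

\subsection*{Proof of the claim in Example \ref{ex3}}
Fix $n\ge2$. The disjoint events $A_k=\{Z_1=\cdots=Z_n=-k\}$ have probability at least $c2^{-k}$ for some $c>0$. The mean of an observation is $-k$ if $b=0$ and $2^k$ if $b=1$. On $A_k$, any $r\ge1$ of the observations identify $k$ and give $b=1$ the posterior probability $1/(2^r+1)$ within $M_1$. So, as $k\to\infty$,
$$
a_{[n]}\sim\frac{2^k}{2^n+1},\qquad a_{[n]\setminus i}\sim\frac{2^k}{2^{n-1}+1}.
$$
Under $P$ the posterior probability of $b=1$ is $O(2^ke^{-k^2})$, so $E(Y_{n+1}^2\mid\bm Y)=O(k^2)$ on $A_k$. Hence, uniformly on $A_k$,
$$
4^{-k}(R_n-\CV_n)\to(2^n+1)^{-2}-(2^{n-1}+1)^{-2}\ne0 .
$$
The claim follows because $\sum_k2^{-k}16^k=\infty$.

\end{document}
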